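# On Estimating the Information of Many Subpopulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Scatter and HarmonizE (SHE; Hong et al., 2024) scores a partition of the data into $K$ subpopulations by an empirical risk. Its main theorem bounds the error of this score by $O(K/\sqrt N)$, a guarantee that needs $N\gtrsim K^2$ samples. We determine the best error attainable by any score. Over hypothesis classes with bounded log-loss and Rademacher complexity $O(1/\sqrt n)$, it is
$$\Theta\Big(\min\Big\{1,\ \sqrt{K/N},\ \big(K/(N\log K)\big)^{1/4}\Big\}\Big).$$
Thus $\Theta(K/\log K)$ samples, fewer than one per subpopulation, are necessary and sufficient at any small fixed accuracy. The rate is attained by reweighting the SHE risk, whereas the unweighted risk needs order $K$ samples. More generally, we obtain matching bounds for nonparametric complexity rates and all confidence levels, with universal constants.

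## 1 Introduction

A class-balanced dataset can hide subpopulations that call for different predictors. Hong et al. (2024) look for them by maximizing the interaction information $I(X;Y;\nu)=I(X;Y\mid\nu(X,Y))-I(X;Y)$ over partitions $\nu$ with $K$ cells. Their Theorem 3.3 relates this criterion to the minimized SHE risk. For a fixed $\nu$, it states that with probability at least $1-\delta$,
$$\big|I(X;Y;\nu)-(-\hat{\mathcal R}(f^\dagger,\nu;\mathcal D)+B)\big|\le 4K\,R_N(G)+m\sqrt{2\log(1/\delta)/N}.\tag{1}$$
Here $B=-I(X;Y)$, the log-loss is at most $m$, and $R_N(G)=O(1/\sqrt N)$ is the Rademacher complexity of the log-likelihood class.

Known contraction inequalities reduce the factor $K$ to about $\sqrt K$ under distribution-free complexity bounds. This is the cost of fitting each cell from $N/K$ points. Two obstacles prevent further progress by that route. First, the SHE risk really has a bias of this size. Second, the usual method of removing bias approximates an explicit function of a few probabilities by a polynomial, whereas our target involves optimization over an arbitrary hypothesis class.

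We address both by applying polynomial approximation only to the cell probabilities. The hypothesis class enters through its learning curve alone. The contributions are as follows.

- We construct a reweighted risk for every hypothesis class with bounded log-loss. It scores a cell with $\lambda$ expected samples as accurately as the usual bound would at sample size $\lambda+\sqrt{\lambda\log K}$ (Thm. 3.4).
- We prove a matching lower bound for all estimators, which determines the minimax error jointly in $N$, $K$, $\delta$ and the complexity rate (Thm. 4.1).
- We show that the original risk cannot attain this error. We also show that the $K/\log K$ threshold and the large-sample rate $\sqrt{K/N}$ persist for well-specified models (Prop. 4.3).

## 2 Related Work

Tab. 1 places the result among the available guarantees.

**Table 1:** Scoring a fixed partition under complexity $O(1/\sqrt n)$. The loss bound, label count and confidence are fixed, and errors are capped at a constant.

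| Result | Error | Samples for error $\varepsilon$ |
|---|---|---|
| Hong et al. (2024) | $O(K/\sqrt N)$ | $O(K^2/\varepsilon^2)$ |
| SHE risk, via Foster & Rakhlin (2019) | $\tilde O(\sqrt{K/N})$ | $\tilde O(K/\varepsilon^2)$ |
| SHE risk (Props. 3.3, 4.3) | $\Theta(\sqrt{K/N})$ | $\Theta(K/\varepsilon^2)$ |
| **Best estimator (Cor. 4.2)** | $\Theta\big(\min\{\sqrt{K/N},(\frac{K}{N\log K})^{1/4}\}\big)$ | $\Theta\big(\min\{\frac K{\varepsilon^2},\frac K{\varepsilon^4\log K}\}\big)$ |

**Usable information.** Xu et al. (2020) defined information relative to a predictor class and gave Rademacher bounds for estimating it. Liu et al. (2023) maximize its conditional version over partitions, with a bound linear in $K$. Selecting a coordinate is Lipschitz in $\ell_\infty$, so the contraction inequality of Foster & Rakhlin (2019) gives the second row of Tab. 1. All of these bounds concern plug-in estimators.

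**Polynomial estimators.** Logarithmic savings are known for entropy and related functionals (Valiant & Valiant, 2011; Jiao et al., 2015; Wu & Yang, 2016). We borrow unbiased estimation of polynomials, Poissonization and the duality with moment matching from that literature. The closest problem with many cells is treatment-effect estimation with a discrete covariate. Zeng et al. (2024) prove a lower bound of order $K/(N\log N)$ for it, and Tan & Syrgkanis (2026) report a matching estimator. In those problems each cell has boundedly many parameters. Their rule of replacing $N$ by $N\log N$ fails for general hypothesis classes, as our lower bound shows.

**Estimating the best loss without learning.** Blum & Hu (2018) and Kong & Valiant (2018) estimate the best achievable loss from few labels for particular classes. Blais et al. (2021) obtain testing lower bounds from classes that shatter every small set. Our hard classes have that property too.

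## 3 Method

### 3.1 Problem Formulation

Let $\mathcal Y$ consist of $C\ge2$ labels, and let $\mathcal D$ contain $N$ independent draws from a law $P$ on $\mathcal X\times\mathcal Y$. Fix $\nu:\mathcal X\times\mathcal Y\to\{1,\dots,K\}$ and put $S=\nu(X,Y)$. Cell $s$ has probability $p_s$, conditional law $P_s$ and sample count $N_s$. Cells of probability zero are omitted from all sums.

Each $f\in\mathcal H$ maps $\mathcal X$ to distributions on $\mathcal Y$ and satisfies $\log f^y(x)\ge-m$. In particular $m\ge\log C$. Put
$$G=\{(x,y)\mapsto\log f^y(x):f\in\mathcal H\},\qquad R_n(G;Q)=\mathbb E\sup_{g\in G}\frac1n\sum_{i=1}^n\sigma_ig(Z_i),$$
with independent $Z_i\sim Q$ and uniform signs $\sigma_i$. Suprema are assumed measurable. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise.

**Definition 3.1** (Usable information of a partition; cf. Xu et al., 2020; Liu et al., 2023). Let
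$$\Phi(Q)=H_Q(Y)+\sup_{g\in G}\mathbb E_Q\,g\ \in[-m,m],\qquad I_{\mathcal H}(\nu)=\sum_sp_s\Phi(P_s).$$

Write $\phi_s(n)$ for $\Phi$ evaluated at the empirical law of the first $n$ points of cell $s$. Minimizing the SHE risk over one predictor from $\mathcal H$ per cell gives exactly
$$-\hat{\mathcal R}(f^\dagger,\nu;\mathcal D)=\hat I_1:=\sum_{s:N_s>0}\frac{N_s}N\phi_s(N_s).$$

Splitting cross-entropy into entropy and divergence gives
$$I(X;Y;\nu)=I_{\mathcal H}(\nu)+B+A(\nu),\qquad A(\nu)=\sum_sp_s\inf_{f\in\mathcal H}\mathbb E_{P_s}\mathrm{KL}\big(p(\cdot\mid X,s)\,\|\,f(X)\big).$$
The proof of (1) identifies the infimum over $\mathcal H$ with the conditional entropy, so it implicitly assumes $A(\nu)=0$. **Under that assumption, every upper bound below applies verbatim to $I(X;Y;\nu)-B$.** We state the results for $I_{\mathcal H}$ because the assumption is restrictive.

**Proposition 3.2.** *If $I(X;Y;\nu)>0$, then $A(\nu)>0$.*

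For a partition with positive interaction information, the SHE risk therefore estimates $I_{\mathcal H}(\nu)$ and not the Shannon quantity. The proof is in Appx. B.1.

### 3.2 Motivation

An elementary cell-by-cell analysis gives the following baseline, proved in Appx. B.2.

**Proposition 3.3.** *Let $G_s=\{g\mathbf 1_{\{\nu=s\}}:g\in G\}$. With probability at least $1-\delta$,*
$$|\hat I_1-I_{\mathcal H}(\nu)|\le2\sum_sR_N(G_s;P)+\log\Big(1+\frac{K(C-1)}N\Big)+5m\sqrt{\frac{\log(2/\delta)}N}.$$
*The sum over $s$ is at most $KR_N(G;P)$. It is at most $\rho\sqrt{K/N}$ if $R_n(G;P_s)\le\rho/\sqrt n$ for all $n,s$.*

The middle term accounts for the bias of the empirical entropy. It is absent from (1), but some such term is needed: that bias remains when $\mathcal H$ is a singleton and $R_N(G)=0$.

To see how to do better, expand the contribution of a nonempty cell along its learning curve:
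$$\frac{N_s}N\phi_s(N_s)=\frac{N_s}N\phi_s(1)+\sum_{n=1}^{N_s-1}\frac{N_s}N\big(\phi_s(n+1)-\phi_s(n)\big).$$
Ideally, every increment would have expected weight $p_s$. The bias arises because increment $n$ is missing whenever $N_s\le n$. We compensate by changing its weight on the occasions when it is available.

### 3.3 Reweighting the Learning Curve

**Weights.** Fix an integer $J\ge2$ with $N>4J$, and put $b=\lfloor(N-1)/(4J)\rfloor$. Let $T_k$ be the Chebyshev polynomial of the first kind. For $1\le n<J$ and $k=\lceil J/n\rceil$, define
$$F_k(u)=\frac{u\,(1-T_k(2u-1))}{2k^2(1-u)},\qquad q_n(u)=\sum_{i=n}^{2n-1}\binom{2n-1}iF_k(u)^i(1-F_k(u))^{2n-1-i}.$$
This composes a Fejér kernel with the majority polynomial used for error reduction in complexity theory (e.g., Buhrman et al., 2007). Lem. B.3 shows that $q_n(u)=\sum_{j=1}^{4J}c_{n,j}u^j$ for some coefficients $c_{n,j}$. Set $\omega_n(0)=0$ and
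$$\omega_n(i)=\binom Ni^{-1}\sum_{j=1}^{4J}c_{n,j}\binom{N-1-bj}{i-1},\qquad1\le i\le N.$$

**Objective.** The reweighted score is
$$\hat I_J=\hat I_1-\sum_s\ \sum_{n=1}^{\min(J,N_s)-1}\omega_n(N_s)\big(\phi_s(n+1)-\phi_s(n)\big).\tag{2}$$
For $J=1$ the correction is empty, and no condition on $N$ is needed.

**Theorem 3.4.** *Let $\Psi_s(n)=2R_n(G;P_s)+\log(1+\frac{C-1}n)$ and $n_s=\big\lceil Np_s+\sqrt{JNp_s}\,\big\rceil$. For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\hat I_J-I_{\mathcal H}(\nu)|\le261\sum_sp_s\Psi_s(n_s)+32\,m\,e^{10J}\sqrt{\frac{\log(2/\delta)}N}.$$

The proof is in Appx. B.3. At fixed confidence we take $J$ to be a small multiple of $\log K$. The second term then stays small, and each cell gains $\sqrt{JNp_s}$ effective samples.

### 3.4 Realization

The weights depend only on $N$, $J$ and the cell counts. Beyond the fits needed for the SHE risk, (2) uses at most $J$ fits per nonempty cell, each on at most $J$ points. It requires no knowledge of the $p_s$ or of the complexity of $\mathcal H$.

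## 4 Optimality

### 4.1 The Minimax Error

Call a sequence $r(1),r(2),\dots$ a *complexity rate* if

- $r$ is nonincreasing and $\sqrt n\,r(n)$ is nondecreasing;
- $r(1)=m$ and $r(n)\ge\log(1+(C-1)/n)$ for all $n$.

The rate in (1) corresponds to $r_\rho(n)=\min\{m,\rho/\sqrt n\}$ with $\rho\ge\max\{m,\sqrt C\}$. Slower, nonparametric rates are also allowed. A class *obeys* $r$ if its log-loss is at most $m$ and $R_n(G;Q)\le r(n)$ for all $n,Q$. Define
$$\varepsilon^*=\sup_{\mathcal X,\ \nu,\ \mathcal H\text{ obeying }r}\ \inf_T\ \inf\Big\{\varepsilon:\sup_P\Pr\big(|T(\mathcal D)-I_{\mathcal H}(\nu)|>\varepsilon\big)\le\delta\Big\}.$$
The estimator $T$ may depend on $\mathcal H$, $\nu$ and $\delta$.

**Theorem 4.1** (Main theorem). *Let $m\ge2\log C$, $0<\delta\le1/8$ and $N,K\ge1$. Put*
$$t=\log\frac1\delta,\qquad\Gamma=\log\Big(e+\frac Kt\Big),\qquad n_*=\Big\lceil\frac NK+\sqrt{\frac NK\,\Gamma}\,\Big\rceil.$$
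*For every complexity rate $r$,*
$$\varepsilon^*\asymp r(n_*)+m\min\{1,\sqrt{t/N}\}.$$
*The upper bound is attained by $\hat I_J$ with $J=\max\{1,\lfloor\Gamma/40\rfloor\}$, except when $N\Gamma<K$ or $N<t$, where $T=0$ suffices.*

The two directions are proved in Appx. B.4 and B.5. Substituting $r_\rho$ gives the rate announced in the abstract.

**Corollary 4.2.** *For $r=r_\rho$ and $K\ge2$, up to constants depending only on $C,m,\rho,\delta$,*
$$\varepsilon^*\asymp\min\Big\{1,\sqrt{\frac KN},\Big(\frac K{N\log K}\Big)^{1/4}\Big\}.$$
*For small $\varepsilon$, the optimal sample size is therefore of order $\min\{K/\varepsilon^2,\ K/(\varepsilon^4\log K)\}$.*

**Selecting a partition.** For a finite family $\mathcal N$ of partitions fixed in advance, apply the upper bound with $\delta/|\mathcal N|$. By a union bound, the highest-scoring partition maximizes $I_{\mathcal H}$ over $\mathcal N$ up to twice the resulting error. The rate in Cor. 4.2 is unchanged for $|\mathcal N|\le e^{\sqrt K}$.

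### 4.2 The Original Risk and Well-Specified Models

**Proposition 4.3.** *Assume $m\ge2\log C$.*

1. *For every complexity rate $r$ and all $N,K$, there are $P$, $\nu$ and a class obeying $r$ such that $|\mathbb E\hat I_1-I_{\mathcal H}(\nu)|\ge r(\lceil N/K\rceil)/91$.*
2. *Let $C=2$, $r=r_\rho$ and $\delta=1/8$, and restrict $\varepsilon^*$ to laws with $A(\nu)=0$. For a universal $c>0$,*
$$\varepsilon^*\ge\frac1{32}\quad\text{if }3\le N\le\frac{cK}{\log(eK)},\qquad\quad\varepsilon^*\ge\frac\rho{32}\sqrt{\frac KN}\quad\text{if }\frac NK\ge\max\Big\{\rho^2,\frac{100\log^2(2K)}{\rho^2}\Big\}.$$

The proof is in Appx. B.6. When $K/\log K\ll N\le K$, the SHE risk can have constant bias, while the reweighted score is consistent whenever $r(n)\to0$.

## 5 Conclusion

At fixed confidence, the best possible error for scoring a partition is the Rademacher rate evaluated at sample size $N/K+\sqrt{(N/K)\log K}$. Reweighting the SHE risk attains it. At fixed accuracy, this lowers the sample requirement from the $K^2$ of (1) to the optimal $K/\log K$.

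# Appendix

## A Supplementary Inequalities

**Marton's inequality** (Marton, 1996; Boucheron et al., 2013, Ch. 8). Suppose that for all $z,z'$,
$$h(z)-h(z')\le\sum_ic_i(z)\mathbf 1\{z_i\ne z_i'\},\qquad\sum_ic_i(z)^2\le v.$$
If $Z$ has independent coordinates, then $\Pr(|h(Z)-\mathbb Eh(Z)|\ge x)\le2e^{-x^2/(2v)}$.

**Bernstein's growth inequality.** A polynomial of degree at most $D$ bounded by $1$ on $[-1,1]$ is bounded by $(\alpha+\sqrt{\alpha^2-1})^D$ on $\{w\in\mathbb C:|w-1|+|w+1|\le2\alpha\}$, for $\alpha\ge1$. Take $w=2z-1$ and $\alpha=1+2|z|$, and use $\operatorname{arsinh}x\le x$. This gives
$$|q(z)|\le e^{2D\sqrt{|z|}}\max_{[0,1]}|q|\qquad(z\in\mathbb C,\ \deg q\le D).\tag{3}$$

**Massart's lemma.** If a finite class $G$ takes values in an interval of length $a$, then
$$R_n(G;Q)\le\frac a2\min\Big\{1,\sqrt{2\log|G|/n}\Big\}.\tag{4}$$

**Bretagnolle–Huber inequality.** The two error probabilities of any test between $Q_0$ and $Q_1$ sum to at least $\frac12e^{-\mathrm{KL}(Q_1\|Q_0)}$.

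## B Theoretical Proofs

Given the cell indices of all observations, the points in cell $s$ are independent draws from $P_s$. We also use the size-biasing identity
$$\mathbb E\Big[\frac{N_s}Nh(N_s)\Big]=p_s\,\mathbb Eh(M_s),\qquad M_s\sim1+\mathrm{Bin}(N-1,p_s),\tag{5}$$
where the left integrand is zero if $N_s=0$. In particular, $\mathbb E[1/M_s]\le1/(Np_s)$.

### B.1 Proof of Prop. 3.2

On the event that $\nu(X,\cdot)$ is nonconstant, some label has probability zero under $p(\cdot\mid X,S)$. Every $f\in\mathcal H$ gives that label mass at least $e^{-m}$, so the divergence is at least $-\log(1-e^{-m})>0$. Hence $A(\nu)=0$ forces this event to be null. Then $S$ is almost surely a function of $X$, and
$$I(X;Y;\nu)=I(S;Y\mid X)-I(S;Y)=-I(S;Y)\le0.\qquad\square$$

### B.2 Proof of Prop. 3.3

**Lemma B.1.** *Let $\hat Q_n$ be the empirical law of $n$ draws from $P_s$, and let $\theta_s(n)=\mathbb E\Phi(\hat Q_n)$. There is a nonnegative nonincreasing sequence $\beta_s(n)\le\Psi_s(n)$ such that*
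$$|\theta_s(n)-\Phi(P_s)|\le\beta_s(n),\qquad|\theta_s(n+1)-\theta_s(n)|\le\beta_s(n)-\beta_s(n+1).$$
*For all positive integers $n,a$, it satisfies*
$$\beta_s(n)\le\Psi_s(a)\max\{1,a/n\}.\tag{6}$$

*Proof.* Take
$$\beta_s(n)=\big[H_{P_s}(Y)-\mathbb EH_{\hat Q_n}(Y)\big]+\big[\mathbb E\sup_g\mathbb E_{\hat Q_n}g-\sup_g\mathbb E_{P_s}g\big].$$
Entropy is concave and the supremum is convex. Moreover, $\mathbb E\hat Q_n=P_s$, and $\hat Q_{n+1}$ is the average of its leave-one-out empirical laws. By Jensen's inequality, each bracket is nonnegative and nonincreasing. Since $\theta_s(n)-\Phi(P_s)$ is the second bracket minus the first, both bounds on $\theta_s$ follow.

Symmetrization bounds the second bracket by $2R_n(G;P_s)$. The first is the expected divergence of the empirical label law from the true one. As in Paninski (2003), it is at most $\log(1+\mathbb E\chi^2)\le\log(1+(C-1)/n)$.

For $n\ge a$, (6) follows from monotonicity of $\beta_s$. For $n<a$, it follows because $n\Psi_s(n)$ is nondecreasing. Indeed, $n\log(1+(C-1)/n)$ is increasing, and averaging out the last sign shows $(n+1)R_{n+1}\ge nR_n$. $\square$

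**Lemma B.2.** *Suppose replacing one observation changes a statistic $U$ by at most $L/N$. With probability at least $1-\delta$,*
$$|\hat I_1+U-\mathbb E(\hat I_1+U)|\le(5m+\sqrt2L)\sqrt{\log(2/\delta)/N}.$$

*Proof.* For a dataset $z$ with cell-label counts $N_{sy}$, let
$$W(z)=\sum_i\log\frac{N_{s_i}}{N_{s_iy_i}}=\min_q\sum_i-\log q(y_i\mid s_i).$$
Then $N\hat I_1=W(z)+\sup_{g_1,\dots,g_K\in G}\sum_ig_{s_i}(z_i)$.

Let $z'$ differ from $z$ on an index set $\mathcal I$. Delete those indices from $z$ to obtain $z^-$, with counts $N^-_s$ and $N^-_{sy}$. The minimum formula gives $W(z')\ge W(z^-)$. Since $N^-_{sy}\le N_{sy}$,
$$W(z)-W(z^-)\le\sum_{i\in\mathcal I}\log\frac{N_{s_i}}{N_{s_iy_i}}+\sum_{s:N_s^->0}N_s^-\log\frac{N_s}{N_s^-}\le\sum_{i\in\mathcal I}\alpha_i(z),$$
where $\alpha_i=1+\log(N_{s_i}/N_{s_iy_i})$. The last step uses $\log x\le x-1$.

The function $(1+\log x)^2$ is increasing and concave on $[1,\infty)$, and the average of $N_{s_i}/N_{s_iy_i}$ over $i$ is at most $C$. Hence $\sum_i\alpha_i^2\le N(1+\log C)^2$.

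The supremum changes by at most $m|\mathcal I|$. Apply Marton's inequality with $c_i=(\alpha_i+m+L)/N$ and $v=(1+\log C+m+L)^2/N$. Finally, $\sqrt2(1+\log C+m)\le5m$ because $m\ge\log C\ge\log2$. $\square$

*Proof of Prop. 3.3.* By Lem. B.1,
$$|\mathbb E\hat I_1-I_{\mathcal H}(\nu)|\le\mathbb E\sum_{s:N_s>0}\frac{N_s}N\Psi_s(N_s).$$
Conditioning on the cell indices gives $\mathbb E[\frac{N_s}NR_{N_s}(G;P_s)]=R_N(G_s;P)$. Jensen's inequality bounds the sum of the logarithmic terms by $\log(1+K(C-1)/N)$. Lem. B.2 with $U=0$ now gives the displayed bound.

Averaging out the signs outside cell $s$ gives $R_N(G_s;P)\le R_N(G;P)$. Under the additional assumption, $R_N(G_s;P)\le\rho\,\mathbb E\sqrt{N_s}/N\le\rho\sqrt{p_s/N}$, and $\sum_s\sqrt{p_s}\le\sqrt K$. $\square$

### B.3 Proof of Thm. 3.4

**Lemma B.3.** *For $1\le n<J$, the polynomial $q_n$ has degree at most $4J$ and no constant term. Furthermore:*

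1. *If $N_s\sim\mathrm{Bin}(N,p)$ with $p>0$, then $\mathbb E\omega_n(N_s)=p\bar q_n$, where $\bar q_n=q_n((1-p)^b)$ and $0\le\bar q_n\le\min\{1,16n^2/(JNp)\}$.*
2. *$\omega_n(i)=i/N$ for $0\le i\le n$.*
3. *$|\omega_n(i)|\le16J^2e^{8J}/N$ for all $i$.*

*Proof.* Since $T_k(1)=1$, $F_k$ is a polynomial of degree $k$. With $u=\cos^2\vartheta$ it equals $u\sin^2(k\vartheta)/(k^2\sin^2\vartheta)$. Therefore $F_k(0)=0$, $F_k(1)=1$ and
$$0\le F_k(u)\le\min\Big\{1,\frac u{k^2(1-u)}\Big\}\qquad(0\le u<1).$$
It follows that $q_n(0)=0$. As $k\le2J/n$, we have $\deg q_n\le(2n-1)k\le4J$. Note also that $N\le4J(b+1)\le8Jb$.

(1) The binomial theorem gives
$$\mathbb E\omega_n(N_s)=\sum_jc_{n,j}\sum_{i=1}^N\binom{N-1-bj}{i-1}p^i(1-p)^{N-i}=p\sum_jc_{n,j}(1-p)^{bj}=p\bar q_n.$$
On $[0,1]$ we have $q_n(u)=\Pr(\mathrm{Bin}(2n-1,F_k(u))\ge n)$, so $0\le q_n\le\min\{1,2F_k\}$ by Markov's inequality. At $u=(1-p)^b$,
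$$\frac u{1-u}\le\frac1{e^{pb}-1}\le\frac{8J}{Np}.$$
Using $k\ge J/n$ gives the claimed bound.

(2) Every term in the complementary binomial sum for $1-q_n$ contains $(1-F_k)^n$, and hence the factor $(1-u)^n$. Thus, as $p\downarrow0$,
$$\sum_{i=0}^N\binom Nip^i(1-p)^{N-i}\Big(\frac iN-\omega_n(i)\Big)=p(1-\bar q_n)=O(p^{n+1}).$$
If $i$ is the least index with $\omega_n(i)\ne i/N$, the left side has exact order $p^i$. So $i\ge n+1$.

(3) Cauchy's estimate on the unit circle and (3) give $|c_{n,j}|\le e^{8J}$. For $i,j\ge1$,
$$\frac{\binom{N-1-bj}{i-1}}{\binom Ni}=\frac iN\cdot\frac{\binom{N-1-bj}{i-1}}{\binom{N-1}{i-1}}\le\frac iN\Big(1-\frac bN\Big)^{i-1}\le\frac iNe^{-(i-1)/(8J)}\le\frac{1+8J/e}N\le\frac{4J}N.$$
Sum over the $4J$ values of $j$. $\square$

*Proof of Thm. 3.4.*

**Expectation.** Fix a cell and drop the subscript from $p,M,\theta,\beta,\Psi$. By Lem. B.3(1), (2) and identity (5),
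$$\mathbb E[\omega_n(N_s)\mathbf 1\{N_s>n\}]=p\big(\bar q_n-\Pr(M\le n)\big).$$
Also,
$$\theta(M)+\sum_{n<J}\mathbf 1\{M\le n\}\big(\theta(n+1)-\theta(n)\big)=\theta(\max\{M,J\}).$$
The expected contribution of the cell to (2) is therefore
$$p\Big[\mathbb E\theta(\max\{M,J\})-\sum_{n<J}\bar q_n\big(\theta(n+1)-\theta(n)\big)\Big].$$
By Lem. B.1, its distance from $p\Phi(P_s)$ is at most $p$ times
$$\mathbb E\beta(\max\{M,J\})+\sum_{n<J}\bar q_n\big(\beta(n)-\beta(n+1)\big).\tag{7}$$

**Bias.** Put $\lambda=Np$, $a=\lceil\lambda+\sqrt{J\lambda}\rceil$ and $h=\min\{a,J\}$. We have $a\le3\max\{\lambda,J\}$ and $\mathbb E[1/\max\{M,J\}]\le1/\max\{\lambda,J\}$. By (6), the first term of (7) is at most $4\Psi(a)$.

Summands with $n\ge h$ occur only if $h=a$. Since $\bar q_n\le1$, their total is at most $\beta(a)\le\Psi(a)$.

For the remaining summands, Lem. B.3(1), summation by parts and (6) give
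$$\frac{16}{J\lambda}\sum_{n<h}n^2\big(\beta(n)-\beta(n+1)\big)\le\frac{32}{J\lambda}\sum_{n<h}n\beta(n)\le\frac{32(h-1)a}{J\lambda}\Psi(a).$$
We claim that $(h-1)a\le8J\lambda$. This is trivial for $a=1$. Otherwise put $v=\lambda+\sqrt{J\lambda}>1$, so that $a-1\le v$ and $a\le2v$.

- If $\lambda\le J$, then $(h-1)a\le2v^2\le8J\lambda$.
- If $\lambda>J$, then $(h-1)a\le2Jv\le4J\lambda$.

Thus (7) is at most $(4+1+256)\Psi(a)$. Summing over cells bounds the bias by $261\sum_sp_s\Psi_s(n_s)$.

**Deviation.** By Lem. B.3(3), each cell's correction has absolute value at most $32mJ^3e^{8J}/N$. Replacing one observation affects at most two cells. It therefore changes the total correction by at most $128mJ^3e^{8J}/N\le22me^{10J}/N$. Apply Lem. B.2 with $L=22me^{10J}$. $\square$

### B.4 Proof of Thm. 4.1: Upper Bound

From now on write $\bar n=N/K$. The conditions on $r$ imply
$$r(n)\ge m/\sqrt n,\qquad r(n)\le r(n_*)(1+n_*/n),\qquad\Psi_s(n)\le3r(n).$$

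The estimator $T=0$ has error at most $m$, which suffices if $N<t$. It also suffices if $\bar n\Gamma<1$, since then $n_*\le2$.

Assume now that $N\ge t$ and $\bar n\Gamma\ge1$, so that $n_*\le2(\bar n+\sqrt{\bar n\Gamma})\le4\bar n\Gamma$. The chosen $J$ satisfies $J\ge\Gamma/80$. If $J\ge2$, then $\Gamma\ge80$ and $K/t\ge e^\Gamma/2$. Hence $N\ge K/\Gamma\ge e^\Gamma/(2\Gamma)>4J$, and Thm. 3.4 applies.

The map $p\mapsto\sqrt p/(N\sqrt p+\sqrt{JN})$ is concave. Therefore
$$\sum_s\frac{p_s}{n_s}\le\frac1{\bar n+\sqrt{J\bar n}}\le\frac{18}{n_*},\qquad\text{and so}\qquad\sum_sp_s\Psi_s(n_s)\le57\,r(n_*).$$

Since $\log(2/\delta)\le2t$, the deviation term is $\lesssim me^{10J}\sqrt{t/N}$. For $J=1$ this is $\lesssim m\sqrt{t/N}$. For $J\ge2$,
$$me^{10J}\sqrt{\frac tN}\le\frac{\sqrt2\,me^{-\Gamma/4}}{\sqrt{\bar n}}\le\frac m{\sqrt{\bar n\Gamma}}\le\frac{2m}{\sqrt{n_*}}\le2r(n_*).\qquad\square$$

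### B.5 Proof of Thm. 4.1: Lower Bound

In all constructions the input is $x=(s,x')$, with $x'$ in a finite set. The partition is $\nu(x,y)=s$, and predictors depend only on $x'$. We name two of the labels $0$ and $1$. Put $c_0=1024e^4$.

The first lemma turns indistinguishability within one cell into a lower bound for $K$ cells. Its first step uses the fact that bounded polynomials with a high-order zero stay small near that zero (cf. Lorentz, 1977). The reweighting by $1/x$ follows Wu & Yang (2016).

**Lemma B.4.** *Let $\pi_0,\pi_1$ be priors on laws $Q$ of $(x',y)$. Suppose $\Phi(Q)$ is constant under each prior, with the two constants differing by $\Delta$. Suppose also that $\mathbb E_{\pi_0}Q^{\otimes\ell}=\mathbb E_{\pi_1}Q^{\otimes\ell}$ for an integer $\ell\ge1$. If $N\ge t$ and*
$$\ell^2\ge c_0\,\bar n\,(\ell+4\Gamma),\tag{8}$$
*then no estimator guarantees error $\varepsilon<\Delta/4$ with probability $1-\delta$ over all $P$ whose cell laws lie in the supports of the priors.*

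*Proof.* Set
$$D=\ell+\lceil3\Gamma\rceil,\qquad x_0=\frac{\ell^2}{64e^2D^2},\qquad\Lambda=\frac D{2e^2},\qquad\lambda_0=\Lambda x_0=\frac{\ell^2}{128e^4D}.$$
By (8), $\lambda_0\ge8\bar n$.

**Step 1: matching moments above order $\ell$.** Let $q\in\mathrm{span}\{x^\ell,\dots,x^D\}$. Apply the maximum principle to $q(z)/z^\ell$ on $|z|\le\ell^2/D^2$. By (3), for $0\le x\le x_0$,
$$|q(x)|\le\Big(\frac{e^2D^2x}{\ell^2}\Big)^\ell\max_{[0,1]}|q|\le\frac1{64}\max_{[0,1]}|q|.$$
The maximum is therefore attained on $[x_0,1]$, and $|q(x_0)|\le\frac1{64}\max_{[x_0,1]}|q|$.

By the Hahn–Banach and Riesz theorems, evaluation at $x_0$ on this span is represented by a signed measure $\mu$ on $[x_0,1]$ with total variation norm $\|\mu\|\le1/64$. Let $\kappa$ be the image of $(x_0/x)\mu(dx)$ under $x\mapsto\Lambda x$. It is supported on $[\lambda_0,\Lambda]$ and satisfies
$$\|\kappa\|\le\frac1{64},\qquad\int\lambda\,d|\kappa|\le\frac{\lambda_0}{64},\qquad\int\lambda^k\,d\kappa=\lambda_0^k\quad(\ell<k\le D+1).\tag{9}$$

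**Step 2: two hypotheses.** Write $\kappa=\kappa_+-\kappa_-$ for the Jordan decomposition and $[a]$ for the point mass at $a$. Under hypothesis $h\in\{0,1\}$, each cell independently draws an intensity $\lambda_s$ and a type from
$$\frac{([\lambda_0]+\kappa_-)\otimes[h]+\kappa_+\otimes[1-h]}{1+\|\kappa\|}.$$
It then draws a law $Q_s$ from the prior of its type, and a $\mathrm{Poisson}(\lambda_s)$ number of independent points from $Q_s$.

Let $\sigma=[\lambda_0]-\kappa$. On sequences of length $n$, the two laws of one cell's data differ by
$$\frac1{1+\|\kappa\|}\Big(\int e^{-\lambda}\frac{\lambda^n}{n!}\,d\sigma\Big)\big(\mathbb E_{\pi_0}Q^{\otimes n}-\mathbb E_{\pi_1}Q^{\otimes n}\big).$$
This vanishes for $n\le\ell$. Expanding $e^{-\lambda}$ and using (9), the total variation distance is at most
$$\sum_{n>\ell}\sum_{j\ge0}\frac{|\int\lambda^{n+j}d\sigma|}{n!\,j!}\le2\sum_{k\ge D+2}\frac{(2\Lambda)^k}{k!}\le2\sum_{k\ge D+2}e^{-k}\le e^{-D}\le\min\Big\{\frac12,\frac t{8K}\Big\}.$$

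**Step 3: separation.** Couple the hypotheses independently across cells, with each cell's data agreeing with probability at least $1-e^{-D}$. The event $E$ that all data agree has probability at least $e^{-2Ke^{-D}}\ge\delta^{1/4}$.

Let $W_h$ be the total intensity of cells of type $1-h$ under hypothesis $h$. Independence across cells and (9) give $\mathbb E[W_h\mid E]\le K\lambda_0/32$. By Markov's inequality,
$$E'=E\cap\{W_0\le K\lambda_0/4\}\cap\{W_1\le K\lambda_0/4\}$$
has probability at least $\frac34\delta^{1/4}$.

Under each hypothesis, define $P$ by $p_s=\lambda_s/\sum_{s'}\lambda_{s'}$ and the cell laws $Q_s$. Since $\sum_s\lambda_s\ge K\lambda_0$, on $E'$ type $h$ carries at least three quarters of the mass under hypothesis $h$. The two values of $I_{\mathcal H}(\nu)$ then differ by at least $\Delta/2$.

**Step 4: returning to $N$ samples.** Given the parameters, merging and shuffling the cells yields a Poisson number of independent draws from $P$, with mean at least $K\lambda_0\ge8N$. Fewer than $N$ points occur with probability at most $e^{N-8N(1-1/e)}\le e^{-4N}\le\delta^4$.

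Run the supposed estimator on the first $N$ points, using the same randomness under both hypotheses. Each run lacks data or errs by more than $\varepsilon$ with probability at most $\delta+\delta^4$. On $E'$ at least one run fails. Hence $\frac34\delta^{1/4}\le3\delta$, which is false for $\delta\le1/8$. $\square$

For a classifier $\chi$ with values in $\{0,1\}$ and $0<a\le m/2$, define
$$f_\chi^y(x)=\frac{e^{a\mathbf 1\{y=\chi(x')\}}}{e^a+C-1}.\tag{10}$$
Its log-loss is less than $a+\log C\le m$. For a class of such predictors and a law $Q$ with $Y$ uniform on $\{0,1\}$,
$$\Phi(Q)=\log2-\log(e^a+C-1)+a\max_\chi Q(Y=\chi(X')).\tag{11}$$

**Lemma B.5.** *For every $\ell\ge1$, there are a class obeying $r$ and priors $\pi_0,\pi_1$ as in Lem. B.4 with $\Delta\ge r(\ell)/8$.*

*Proof.* We use the Gilbert–Varshamov construction. Choose $64\ell$ vectors in $\mathbb F_2^{8\ell}$ successively, each avoiding all sums of at most $\ell-1$ earlier ones. This is possible because
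$$\sum_{j\le\ell}\binom{64\ell}j\le(64e)^\ell<2^{8\ell}.$$
Any $\ell$ of these vectors are linearly independent. Let $V\subset\mathbb F_2^{64\ell}$ be the row space of the matrix having them as columns. Then $|V|\le2^{8\ell}$, and any $\ell$ coordinates of a uniform element of $V$ are independent uniform bits.

By Hoeffding's inequality, a uniform word lies within Hamming distance $16\ell$ of $V$ with probability at most $2^{8\ell}e^{-8\ell}<1$. Fix a word $w^\circ$ farther away.

Let $x'=(i,\zeta)\in\{1,\dots,64\ell\}\times\mathbb F_2$. Use (10) with $a=r(\ell)/2$ and the classifiers $\chi_v(i,\zeta)=v_i+\zeta$ for $v\in V$. By (4) and the two monotonicity properties of $r$,
$$R_n(G;Q)\le r(\ell)\min\{1,\sqrt{\ell/n}\}\le r(n).$$

Under $Q_w$, let $(i,\zeta)$ be uniform and $y=w_i+\zeta$. Let $\pi_0$ and $\pi_1$ draw $w$ uniformly from $V$ and from $w^\circ+V$, respectively. A sample of size $\ell$ reveals at most $\ell$ coordinates of $w$, so its law is the same under both priors. The best accuracy is $1$ on $V$, and it is a constant at most $3/4$ on $w^\circ+V$. By (11), $\Delta\ge a/4$. $\square$

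*Proof of the lower bound.* Suppose first that $N\ge t$. The integer $\ell=\lceil2c_0\rceil n_*$ satisfies (8), because $\ell\ge2c_0\bar n$ and $\ell^2\ge8c_0\bar n\Gamma$. The two lemmas give
$$\varepsilon^*\ge\frac{r(\ell)}{32}\ge\frac{r(n_*)}{32\sqrt{\lceil2c_0\rceil}}.\tag{12}$$

Next, for any $N$, put all mass in one cell and let $x'$ be a uniform bit. Use the single predictor (10) with $\chi(x')=x'$ and $a=m/2$. Its Rademacher complexity is zero. Let the binary label equal $x'$ with probability either $1/2$ or $1/2+\gamma$, independently of $x'$, where $\gamma=\frac14\min\{1,\sqrt{t/N}\}$.

By (11), the targets differ by $m\gamma/2$. The divergence between the sample laws is at most $4N\gamma^2\le t/4$. Since $\frac12\delta^{1/4}>2\delta$, the Bretagnolle–Huber inequality gives
$$\varepsilon^*\ge\frac m{16}\min\{1,\sqrt{t/N}\}.\tag{13}$$
For $N\ge t$, average (12) and (13). For $N<t$, (13) suffices because $r(n_*)\le m$. $\square$

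### B.6 Proof of Prop. 4.3

**Part 1.** Take the class of Lem. B.5 with $\ell=\lceil8\bar n\rceil$, and let $p_s=1/K$. Compare the law with $Q_0$ in every cell to the law with $Q_{w^\circ}$ in every cell. The pairs $(S,Y)$ have the same distribution under both, so the empirical entropies have the same mean.

Under the first law every cell is fitted perfectly. Under the second, every cell with at most $\ell$ points is fitted perfectly. By (5) and Markov's inequality, the two means of $\hat I_1$ differ by at most
$$a\Pr\big(\mathrm{Bin}(N-1,1/K)\ge\ell\big)\le a/8.$$
The targets differ by at least $a/4$. One of the two biases is therefore at least $a/16=r(\ell)/32\ge r(\lceil\bar n\rceil)/(32\sqrt8)$ in absolute value.

**Part 2, first bound.** Let $x'$ be a uniform bit. Let $\mathcal H$ contain the three predictors that give label $x'$ probability $\alpha\in\{1/4,1/2,3/4\}$. By (4), this class obeys $r_\rho$. Generate labels from these predictors, with $\alpha$ uniform on $\{1/4,3/4\}$ under $\pi_0$ and $\alpha=1/2$ under $\pi_1$.

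All resulting laws have $A(\nu)=0$. The priors agree on one sample, and $\Delta=\log2-H(\mathrm{Ber}(1/4))>1/8$. For small enough $c$, condition (8) holds with $\ell=1$. Since $N\ge3>t$, Lem. B.4 applies.

**Part 2, second bound.** Put $d=\lceil\rho\sqrt{\bar n}\rceil$ and $\gamma=\rho/(2\sqrt d)$. The assumptions give $\gamma\le1/2$, $\gamma^2\bar n\le d/4$ and $d\ge10\log(2K)$. On $x'\in\mathbb F_2^d$, let $\mathcal H$ contain the uniform predictor and
$$f_v^y(x')=\tfrac12\big(1+\gamma(-1)^{y+\langle v,x'\rangle}\big),\qquad v\ne0.$$
The log-loss is at most $\log4\le m$. By (4), $R_n(G;Q)\le2\gamma\sqrt{d/n}=\rho/\sqrt n$, so the class obeys $r_\rho$.

Take $s$ and $x'$ independent and uniform. Under the null, labels are independent fair bits and the target is $0$. Under the alternative, cell $s$ follows $f_{v_s}$, with independent uniform nonzero $v_s$. The target is then $\log2-H(\mathrm{Ber}(\frac{1+\gamma}2))\ge\gamma^2/2$. All these laws have $A(\nu)=0$.

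With an independent copy $(v'_s)$, the $\chi^2$ divergence of the alternative mixture from the null satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{\gamma^2}K\#\{s:v_s=v_s'\}\Big)^N\le\Big(1+\frac{e^{d/4}}{2^d-1}\Big)^K\le\exp\big(2Ke^{-0.44d}\big)<1.1.$$
The total variation distance is thus below $1/4$, so no test has both error probabilities at most $1/8$. Hence $\varepsilon^*\ge\gamma^2/4\ge\rho/(32\sqrt{\bar n})$. $\square$

## C Limitations and Future Explorations

Like (1), the guarantees concern a partition fixed before seeing the data. They extend to finite candidate families, but they do not cover the free assignment matrix trained in the implementation of SHE. The minimax rate assumes a distribution-free complexity bound, although Prop. 3.3 and Thm. 3.4 do not.

The constants are large and unoptimized, and we make no claim of an empirical gain at small $K$. For well-specified models, the $K/\log K$ threshold and the rate for $N\gtrsim K\log^2K$ are determined here. The exact rate between these two scales remains open.
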